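\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\wt}{\widetilde{w}}

\title{An elementary proof of the risk bound for\\ classification with corrupted labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear classifier is fitted to randomly flipped labels, the flips shrink the fitted vector much as a penalty would. Lee and Barber quantified this effect with a finite-sample bound on the excess risk. We give a short proof of their theorem, under the same assumptions and for the same range of corruption levels. The proof bounds the probability that a single fixed vector nearly minimizes the training loss, and then takes one union bound over a net. Markov's inequality is the only tail bound used, and all constants are explicit. A separate variance calculation shows that the same argument also gives a sharper estimation error.
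\end{abstract}

\section{Introduction}

Suppose that we wish to predict a label $Y\in\{\pm1\}$ from features $X\in\R^d$, and that we fit a linear rule by minimizing a convex loss over $n$ training points. If the two classes can be separated, the minimum need not be attained. Errors in the training labels change this, since a very long coefficient vector pays heavily at the mislabeled points.

\citet{LB} proved that flipping labels at a rate of order $d\log n/n$ already guarantees a minimizer with high probability, and they bounded its risk on clean data. The purpose of this paper is to give a simpler proof of that result.

\subsection{Setting and notation}

Let $(X,Y)$ be a random pair in $\R^d\times\{\pm1\}$, and fix $\rho\in(0,\frac12)$. The observed label $\Yt$ is obtained by flipping $Y$ with probability $\rho$, independently of $(X,Y)$. The training points $(X_i,\Yt_i)$, $i=1,\dots,n$, are independent copies of $(X,\Yt)$.

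Given a loss function $\ell$, the clean risk and its infimum are
\[
\Lc(w)=\E[\ell(YX^\top w)],\qquad \Lc_*=\inf_{w\in\R^d}\Lc(w).
\]
We abbreviate the loss at one corrupted point as $\ell_w=\ell(\Yt X^\top w)$. Its mean is
\[
\Lt(w)=\E[\ell_w]=(1-\rho)\Lc(w)+\rho\Lc(-w).
\]
The estimator is any minimizer over $\R^d$ of the total corrupted training loss
\[
S(w)=\sum_{i=1}^n\ell(\Yt_iX_i^\top w).
\]

\subsection{Summary of questions and results}

Two questions must be answered: does $S$ have a minimizer of moderate length, and is the clean risk of that minimizer small? We find that \textbf{one pointwise bound answers both}. A fixed vector that is too long, or whose risk is too high, is exponentially unlikely to come within $1$ of the minimum of $S$ on a suitable ball (Lemma~\ref{lem:main}). A union bound and convexity then give the theorem of Lee and Barber (Theorem~\ref{thm:main}). The whole proof is contained in Section~\ref{sec:proof} and Appendix~\ref{app:main}.

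We also find that \textbf{the estimation error can be reduced}, by replacing one case of the lemma with a finer calculation (Theorem~\ref{thm:sharp}). This addition plays no part in the proof of Theorem~\ref{thm:main}.

\subsection{Prior work}

The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{LB}; we refer throughout to its arXiv version. After studying the minimizer of $\Lt$, it establishes three uniform estimates. The first is a lower bound on the average negative margin, and uses truncation, symmetrization, contraction and Bousquet's inequality. The second controls the points near any hyperplane, and uses another truncation, a covering and Hoeffding's inequality. The third bounds $|S/n-\Lt|$ on a ball, and uses symmetrization, contraction and a concentration argument of Kontorovich for unbounded variables.

Our proof needs none of these three estimates. It does keep several ideas of Lee and Barber: the radius of order $\rho^{-1/2}$, the comparison of $w$ with $w/2$, and the approximation bounds \eqref{eqn:bias} and \eqref{eqn:approx}, which we reprove. The step responsible for the simplification is the exponential moment bound \eqref{eqn:halving}.

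The remaining techniques are standard. Applying the \emph{Cram\'er--Chernoff method} directly to loss differences, and then taking a union bound, is the approach to empirical risk minimization followed by \citet{MW} and \citet{vE}, among others. \emph{Localization by convexity} is used for Lipschitz losses by \citet{CLL}. For logistic regression with Gaussian features and probit labels, \citet{KvdG} combine such localization with comparisons between vectors of different lengths.

\section{Main results}

\subsection{Intuition: every bad vector has a competitor}

To show that $w$ does not minimize $S$, it is enough to name one vector that does better. If $w$ has high risk, a vector of low risk will do. If $w$ is long, we use $w/2$.

To see why, suppose that $\norm{w}\asymp r$. At least a fraction $\rho$ of the corrupted population is misclassified, and halving $w$ saves about $r$ at a typical such point. Halving has an appreciable cost only at points near the decision boundary. These form a fraction of order at most $1/r$, and the cost at each is bounded. The saving $\rho r$ therefore exceeds the cost $1/r$ once $r$ is a large multiple of $\rho^{-1/2}$.

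For small $\rho$, this gain can be far below the usual two-sided deviation bound $r\sqrt{d\log n/n}$. However, all the large values of $\ell_w-\ell_{w/2}$ are positive, and so favor the competitor. The one-sided moment $\E[e^{-\lambda(\ell_w-\ell_{w/2})}]$ takes advantage of this automatically.

\subsection{Results for the linear setting}

\subsubsection{Theoretical results}

The two assumptions and the theorem below are those of \citet{LB}.

\begin{assumption}\label{asm:ell}
The function $\ell:\R\to[0,\infty)$ is convex, nonincreasing and $L$-Lipschitz. There are constants $\gamma,c_1,c_2>0$ such that, for every $t\ge0$,
\[
\ell(-t)\ge\ell(0)+\gamma t\qquad\text{and}\qquad \ell(t)\le c_1e^{-c_2t}.
\]
\end{assumption}

\begin{assumption}\label{asm:X}
There are constants $a_0,a_1,a_2>0$ such that, for every unit vector $u$ and every $t>0$,
\[
\E[e^{a_0|X^\top u|^2}]\le a_1\qquad\text{and}\qquad \E[e^{-t|X^\top u|}]\le a_2/t.
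\]
\end{assumption}

\begin{theorem}[Lee and Barber]\label{thm:main}
Let Assumptions~\ref{asm:ell} and~\ref{asm:X} hold, and let $\alpha>0$. There are constants $C,C'$, determined by $\alpha$ and the constants in the assumptions, with the following property. If $n\ge2$ and $C\,\frac{d\log n}{n}\le\rho<\frac12$, then with probability at least $1-n^{-\alpha}$ the function $S$ attains its minimum on $\R^d$, and every minimizer $\wt$ satisfies
\[
\Lc(\wt)\le\Lc_*+C'\left[\rho^{1/2}+\rho^{-1/2}\sqrt{\frac{d\log n}{n}}\,\right].
\]
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $b=c_1a_2/c_2$ and $\kappa=a_1e^{L^2/a_0}\ge1$. The assumptions, together with the inequality $2L|s|\le a_0s^2+L^2/a_0$, give
\begin{equation}\label{eqn:basic}
\E[\ell(|X^\top w|)]\le\frac{b}{\norm{w}}\quad(w\ne0),\qquad\quad
\E[e^{2L|X^\top u|}]\le\kappa\quad(\norm{u}\le1).
\end{equation}
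In particular $L\,\E|X^\top w|\le\frac\kappa2\norm{w}$ for all $w$. Hence $\Lc$ is $\frac\kappa2$-Lipschitz, and
\begin{equation}\label{eqn:bias}
|\Lt(w)-\Lc(w)|=\rho\,|\Lc(-w)-\Lc(w)|\le\kappa\rho\norm{w}.
\end{equation}
We work on the ball $B=\{w:\norm{w}\le r\}$, where
\[
r=C_0\rho^{-1/2},\qquad C_0=\max\left\{2,\ 8a_2(1+c_1)/\gamma,\ 16\sqrt{a_2b/\gamma}\right\}.
\]
The following lemma, proved in Appendix~\ref{app:main}, concerns one nonrandom vector.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{asm:ell} and~\ref{asm:X} hold, and let $0<\tau\le\frac12\sqrt\rho$. Call $w\in B$ \emph{bad} if
\[
\textnormal{(a)}\ \ \norm{w}\ge r/2\qquad\text{or}\qquad
\textnormal{(b)}\ \ \Lc(w)\ge\Lc_*+b/r+2\kappa r(\rho+\tau).
\]
Then every bad $w$ satisfies $\P\{S(w)\le\min_BS+1\}\le e^{1-n\tau^2}$.
\end{lemma}

To deduce the theorem, set
\[
C=4\big(2\alpha+3+\log_2(6e\kappa C_0)\big),\qquad
\tau=\frac12\sqrt{\frac{Cd\log n}{n}},\qquad
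h=\frac{1}{\kappa n^{\alpha+2}}.
\]
The hypothesis on $\rho$ says that $\tau\le\frac12\sqrt\rho$. It also gives $\rho\ge d/n$, so that $d\le n$ and $r\le C_0n$.

Take a maximal $h$-separated subset of $B$. This is an $h$-net, and by comparing volumes it has at most $(3r/h)^d\le(3\kappa C_0n^{\alpha+3})^d$ points. By Lemma~\ref{lem:main}, the probability that some bad point $w$ of the net has $S(w)\le\min_BS+1$ is at most
\[
e\big(3\kappa C_0\,n^{\alpha+3-C/4}\big)^d\le e\Big(\frac{n^{-\alpha}}{2e}\Big)^d\le\frac{n^{-\alpha}}{2}.
\]
Also, $S$ is Lipschitz with constant $L\sum_{i,j}|X_{ij}|$, which has mean at most $nd\kappa/2\le\kappa n^2/2$. By Markov's inequality, this constant exceeds $1/h$ with probability at most $n^{-\alpha}/2$.

Suppose that neither event occurs. Let $\wt$ be any minimizer of $S$ on the compact set $B$, and let $w$ be a net point within distance $h$ of it. Then $S(w)\le\min_BS+1$, so $w$ is not bad. Therefore
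\[
\norm{\wt}<r/2+h\le r\qquad\text{and}\qquad
\Lc(\wt)\le\Lc_*+b/r+2\kappa r(\rho+\tau)+\kappa h/2.
\]
Since $\kappa h\le1/n\le\sqrt\rho$, the second inequality is the required risk bound, with
\[
C'=\max\big\{b/C_0+2\kappa C_0+1,\ \kappa C_0\sqrt C\big\}.
\]
The first inequality shows that every minimizer on $B$ is an interior point, and hence, as $S$ is convex, a minimizer on $\R^d$. There is no minimizer outside $B$, since the segment joining it to $\wt$ would contain a minimizer on the boundary of $B$. \qed

\subsubsection{Another perspective on the estimation error}

Case (b) of Lemma~\ref{lem:main} allows the loss differences to have variance of order $r^2$. This is wasteful, because a long vector can be nearly optimal only if its expected negative margin is small; otherwise halving would improve it. This observation gives a stronger bound, which we prove in Appendix~\ref{app:sharp}.

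\begin{theorem}\label{thm:sharp}
Theorem~\ref{thm:main} remains true with its risk bound replaced by
\[
\Lc(\wt)\le\Lc_*+C''\left[\rho^{1/2}+\rho^{-1/2}\sqrt{\log(1/\rho)}\cdot\frac{d\log n}{n}\right],
\]
where $C''$ is determined by $\alpha$ and the constants in the assumptions.
\end{theorem}

\section{Discussion}

We have obtained the existence of the estimator, a bound on its length and a bound on its risk from a single union bound. The argument also explains the threshold on $\rho$. A long vector survives comparison with its half with probability at most $e^{1-n\rho/4}$, and there are $e^{O(d\log n)}$ vectors to check.

The bound of Theorem~\ref{thm:main} is smallest at $\rho\asymp(d\log n/n)^{1/2}$, where it has order $(d\log n/n)^{1/4}$. Theorem~\ref{thm:sharp} gives order $(d/n)^{1/2}(\log n)^{3/4}$ at the level $\rho\asymp d(\log n)^{3/2}/n$, whenever that level is admissible. For $n$ much larger than $d$, a better guarantee is thus available with far fewer flipped labels. Both results are upper bounds, and neither identifies the best corruption level for a particular distribution.

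\appendix

\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

It suffices to find a nonrandom competitor $v\in B$ and a number $\lambda\in(0,1]$ such that $D=\ell_w-\ell_v$ satisfies
\begin{equation}\label{eqn:goal}
\E[e^{-\lambda D}]\le1-\tau^2.
\end{equation}
Indeed, Markov's inequality and independence then give
\[
\P\Big\{S(w)\le\min_BS+1\Big\}\le\P\{S(w)-S(v)\le1\}\le e^{\lambda}\big(\E[e^{-\lambda D}]\big)^n\le e^{1-n\tau^2}.
\]

\paragraph{Case (a).}
Take $v=w/2$ and $\lambda=8a_2/(\gamma r)$. The choice of $C_0$ ensures that $\lambda\le1/(1+c_1)$. Let $T=|X^\top v|$, and let $M$ be the event $\{\Yt X^\top w\le0\}$. Given $X$, each value of $\Yt$ has probability at least $\rho$, so $\P\{M\mid X\}\ge\rho$. Since $\ell$ is convex and nonnegative,
\begin{equation}\label{eqn:pointwise}
\begin{aligned}
D&=\ell(-2T)-\ell(-T)\ge\ell(-T)-\ell(0)\ge\gamma T&&\text{on }M,\\
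D&=\ell(2T)-\ell(T)\ge-\ell(T)&&\text{on }M^c.
\end{aligned}
\end{equation}
As $\lambda\ell(T)\le\lambda c_1\le1$ and $e^x\le1+2x$ on $[0,1]$, it follows that
\[
e^{-\lambda D}\le1-\one_M\,(1-e^{-\lambda\gamma T})+2\lambda\ell(T).
\]
Now $\norm{v}\ge r/4$, so Assumption~\ref{asm:X} gives $\E[e^{-\lambda\gamma T}]\le\frac12$ and \eqref{eqn:basic} gives $\E[\ell(T)]\le4b/r$. Taking expectations,
\begin{equation}\label{eqn:halving}
\E[e^{-\lambda D}]\le1-\frac\rho2+\frac{64a_2b}{\gamma r^2}\le1-\frac\rho4\le1-\tau^2.
\end{equation}

\paragraph{Case (b).}
Take $v$ to be a minimizer of $\Lc$ on $B$, and $\lambda=\tau/r$. For any $z\notin B$, the shortened vector $z'=rz/\norm{z}$ satisfies
\[
\ell(YX^\top z')\le\ell(YX^\top z)+\ell(|X^\top z'|),
\]
because the left side is at most the first term when $YX^\top z<0$, and equals the second term otherwise. By \eqref{eqn:basic} we have $\Lc(z')\le\Lc(z)+b/r$, and consequently
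\begin{equation}\label{eqn:approx}
\min_B\Lc\le\Lc_*+b/r.
\end{equation}
Combining \eqref{eqn:bias}, \eqref{eqn:approx} and condition (b),
\[
\E[D]=\Lt(w)-\Lt(v)\ge\Lc(w)-\Lc(v)-2\kappa\rho r\ge2\kappa r\tau.
\]
Moreover $|D|/r\le2L|X^\top u|$ with $u=(w-v)/(2r)$, so $\E[e^{|D|/r}]\le\kappa$ by \eqref{eqn:basic}. Since $\tau\le1$, the exponential series gives $e^{-\tau x}\le1-\tau x+\tau^2e^{|x|}$ for all real $x$. Setting $x=D/r$, we conclude that
\[
\E[e^{-\lambda D}]\le1-2\kappa\tau^2+\kappa\tau^2\le1-\tau^2.
\]
This proves \eqref{eqn:goal} in both cases. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $H=\max\{1,2\sqrt{(\log r)/a_0}\}$, which is at most a constant times $\sqrt{\log(1/\rho)}$. We will establish \eqref{eqn:goal} for every $w\in B$ such that
\begin{equation}\label{eqn:newbad}
\Lc(w)\ge\Lc_*+(b+1)/r+2\kappa\rho r+4KrH\tau^2,
\end{equation}
where $K$ depends only on the constants in the assumptions. Lemma~\ref{lem:main} then holds with \eqref{eqn:newbad} in place of (b), and the argument of Section~\ref{sec:proof} gives the theorem.

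Let $v$ minimize $\Lt$ on $B$, and put $D=\ell_w-\ell_v$ and $\Delta=\E[D]$. By \eqref{eqn:bias}, \eqref{eqn:approx} and \eqref{eqn:newbad},
\[
\Delta\ge1/r+4KrH\tau^2.
\]
For $z\in\{v,w\}$, let $N_z=\max\{0,-\Yt X^\top z\}$. The inequalities \eqref{eqn:pointwise} hold for a vector of any length, and show that
\[
\ell_z-\ell_{z/2}\ge\gamma N_z/2-\ell(|X^\top z|/2).
\]
The left side has mean at most $\Delta$, by the choice of $v$. Thus \eqref{eqn:basic} gives
\[
\norm{z}\,\E[N_z]\le2(r\Delta+2b)/\gamma,
\]
which also holds trivially if $z=0$.

Let $G$ be the event that $|X^\top z|\le H\norm{z}$ for both $z\in\{v,w\}$. By Assumption~\ref{asm:X} and Markov's inequality, $\P\{G^c\}\le2a_1r^{-4}$. Consider any $0<\lambda\le1/(2\max\{1,L\}rH)$. On $G$ we have $\lambda|D|\le1$ and $N_z^2\le H\norm{z}N_z$. Since $D^2\le\ell_w^2+\ell_v^2$ and $\ell_z\le c_1+LN_z$,
\[
\E[D^2e^{\lambda|D|}\one_G]\le e\big(4c_1^2+8L^2H(r\Delta+2b)/\gamma\big).
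\]
On $G^c$ we use $D^2e^{\lambda|D|}\le r^2e^{2|D|/r}$. As in \eqref{eqn:basic}, $\E[e^{4|D|/r}]\le a_1e^{16L^2/a_0}$, so the Cauchy--Schwarz inequality yields
\[
\E[D^2e^{\lambda|D|}\one_{G^c}]\le r^2\big(a_1e^{16L^2/a_0}\cdot2a_1r^{-4}\big)^{1/2}=\sqrt2\,a_1e^{8L^2/a_0}.
\]
Adding these bounds, $\E[D^2e^{\lambda|D|}]\le KH(1+r\Delta)$ for a constant $K\ge\max\{1,L\}$ determined by the assumptions. This fixes $K$. Finally, take $\lambda=1/(2KrH)$ and use $e^{-x}\le1-x+x^2e^{|x|}$ to obtain
\[
\E[e^{-\lambda D}]\le1-\lambda\Delta+\lambda^2KH(1+r\Delta)=1-\frac\lambda2\Big(\Delta-\frac1r\Big)\le1-\tau^2,
\]
as required. \qed

\end{document}
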